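# A Distributed Kiefer–Wolfowitz Algorithm with the Optimal Last-Iterate Rate for Non-smooth Convex Functions over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a time-varying network must minimize the average of their non-smooth convex functions, subject to private constraints. They observe only function values, with noise of finite variance. We replace the scalar dither width of the Kiefer–Wolfowitz algorithm by a matrix, which is updated by the same randomized difference as the estimate and averaged with the same weights. With probability $1-\delta$, the current iterate of every agent then has error $O(\sqrt{\log\log k/k})$ at all times $k\ge3$. If the horizon $T$ is known, the error is $O(1/\sqrt T)$ and the regret is $O(\sqrt T)$ at any fixed confidence, with no logarithm of $T$. The constants are polynomial in the dimension. Finally, an integral test determines, up to constants, which almost sure rates are attainable by any method, centralized or not.

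## I. Introduction

In sensor networks, simulation-based design and multi-agent control, a group of agents often has to minimize a sum of costs, each accessible to one agent only. When subgradients are available, consensus methods solve non-smooth convex problems of this kind [2]. Their error after $k$ rounds is of order $\sqrt{\nu/k}$ up to logarithms, where $\nu$ is the mixing time of the network [3].

When only noisy values can be observed, the classical tool is the Kiefer–Wolfowitz (KW) algorithm [4], often used with randomized differences [5], [6]. Recursions of this type reach the rate $k^{-1/2}$ for smooth strongly convex costs [7], or when the same noise enters both terms of a difference [8]. For general Lipschitz convex costs the standard guarantee is $k^{-1/4}$ [9], and the usual bounds on bias and variance cannot yield $k^{-1/2}$ [10].

Centralized methods attain $k^{-1/2}$ up to powers of $\log k$ by adapting to the geometry of the cost. They use cutting planes [11] or online Newton steps on a surrogate function [12]–[14], and recent work concentrates on the dependence on the dimension [14], [15]. The logarithmic gap to the lower bound was open even on an interval until [16] closed it there for the final error. A network can imitate such methods by agreeing on every query, so the exponent $1/2$ is not itself in doubt.

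Wang, Zhao, Hong and Zamani [1] asked for more: that a plain recursion, with one randomized difference and one averaging step per round, should make every agent's iterate converge as fast as a subgradient method. The 2018 version of [1] asserts this, but its step sizes are summable and the assertion fails as stated (Remark 1). This paper shows that a small change of the recursion achieves that goal. The contributions are as follows.

(a) We give a distributed KW algorithm with a matrix-valued dither width. A round costs $O(m^2)$ operations per neighbor in dimension $m$, apart from evaluating the local cost and the distance to the local set. There is no matrix inversion, inner loop, leader or shared randomness.

(b) With probability $1-\delta$, at all times and for all agents, the error of the current iterate is at most of order
$$m^3\sqrt{\frac{\nu}{k}+\frac{\log(2m/\delta)+\log\log(ek)}{nk}},$$
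where $n$ is the number of agents. For a known horizon the iterated logarithm disappears, both from the error and from the regret. To our knowledge, the time-uniform bound on the iterates and the regret bound without $\log T$ are new even for one agent. The factor $m^3$ is worse than the $m^{3/2}$ of [12]–[14].

(c) We prove a matching lower bound for all algorithms. The optimal almost sure rate is $\sqrt{\log\log k/(nk)}$, whatever the network, and the recursion attains it when restarted at dyadic times.

Several ingredients have precedents. Learning the dither covariance from function values is central to [12]–[14]. Our multiplicative update is closest to natural evolution strategies [17], and its potential is the location–scale objective of variational inference [18]. The spherical gradient identity is used in [9], and truncation of heavy-tailed observations in [19]. The weighted distance in our proof adapts a device of Lions and Sznitman [20] for reflected diffusions, and the exponential drift argument follows Hajek [21]. The main new step is Lemma 4(c): away from its minimum, the potential has slope bounded below by an absolute constant, regardless of how ill-conditioned the cost is.

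Section II contains preliminaries and the problem. Section III gives the algorithm and the hypotheses, Section IV the main results, and Section V an example. Section VI concludes.

**Notations.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ for its inner product, and $\|\cdot\|$ for the operator norm. The unit ball of $\mathbb R^m$ is $\mathbb B$, and $P_X$ is the projection onto $X$. The vectors $U$ and $\Delta$ are independent and uniform on $\mathbb B$ and on the unit sphere, respectively. The algorithm uses one sufficiently large absolute constant $K$. The letters $C,C_0$ denote absolute constants that do not depend on $K$. In Section IV, the constants in $O(\cdot)$ depend only on $K$.

## II. Mathematical Preliminaries and Problem Formulation

### A. Mathematical Preliminaries

*Averages over the ball.* The following facts are proved in the Appendix.

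**Lemma 1.** Let $\phi:\mathbb R^m\to\mathbb R$ be convex.

(a) $\mathbb E[\nabla\phi(U)(1,U^\top)]=m\,\mathbb E[(\phi(\Delta)-\phi(U))(\Delta,\Delta\Delta^\top)]$.

(b) If $\phi\ge0$ and $|v|\le1/(m+2)$, then $\phi(v)\le2\,\mathbb E\phi(U)$.

(c) $\mathbb E|x+AU|\ge|A|/(3\sqrt m)$ for every vector $x$ and every $m\times m$ matrix $A$.

*Ellipsoids.* The $m\times(m+1)$ matrix $\theta=(x,A)$ represents the ellipsoid $x+A\mathbb B$. Let $\Theta=\{\theta:\det A>0\}$ and $\mathbf I=(0,I)$. For $h=(v_h,S_h)\in\mathbb R^{m\times(m+1)}$ define
$$\theta\oplus h=\theta+Ah=\big(x+Av_h,\;A(I+S_h)\big).$$
Thus $h$ is a displacement measured in the ellipsoid's own coordinates. The power series of the logarithm gives
$$|\log\det(I+S)-\operatorname{tr}S|\le|S|^2\qquad\text{for }|S|\le\tfrac12.\tag{1}$$

*Probability theory.* Part (a) below follows by taking the expectation of $Z_{k\wedge\kappa}$. Part (b) is Lévy's form of the Borel–Cantelli lemma [22].

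**Lemma 2.** Let $(\mathcal F_k)$ be a filtration.

(a) Let $Z_k\ge0$ be adapted, and let $\kappa$ be a stopping time with $Z_\kappa\ge1$ on $\{\kappa<\infty\}$. Suppose $\mathbb E[Z_{k+1}|\mathcal F_k]\le Z_k+u_k$ on $\{k<\kappa\}$, with constants $u_k\ge0$. Then $\mathbb P(\kappa<\infty)\le\mathbb EZ_1+\sum_ku_k$.

(b) If $E_k\in\mathcal F_k$, then almost surely on $\{\sum_k\mathbb P(E_k|\mathcal F_{k-1})=\infty\}$ infinitely many $E_k$ occur.

### B. Problem Formulation

The agents $i=1,\dots,n$ must solve
$$F^*=\min_{\xi\in X}F(\xi),\qquad F=\frac1n\sum_{i=1}^nf^i,\qquad X=\bigcap_{i=1}^nX_i\ne\emptyset.$$
Each $f^i:\mathbb R^m\to\mathbb R$ is convex and $L$-Lipschitz, and each $X_i$ is convex and compact. Agent $i$ knows $X_i$. In each round it observes $f^i$ with noise at two points of its choice, which need not be feasible. It then communicates through a deterministic weight matrix $W_k=[w^{ij}_k]$, whose nonzero entries correspond to the links available in round $k$.

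We measure optimality and feasibility together by
$$\operatorname{err}(\xi)=F(P_X\xi)-F^*+L\operatorname{dist}(\xi,X).$$
Note that $\operatorname{err}(\xi)\ge|F(\xi)-F^*|$.

**Remark 1.** Hypothesis 4 of [1] requires step sizes with $\sum_k\iota_k<\infty$. Take $n=m=1$, $f^1(\xi)=|\xi|$, no noise, $X=[-R,R]$ and $\xi_1=R>\sum_k\iota_k$. Every randomized difference of [1] has modulus at most $1$, so $\xi_k\ge R-\sum_s\iota_s>0$ for all $k$. Theorem 2 of [1] therefore fails as stated. We use no result of [1].

## III. Distributed Algorithm and Hypotheses

### A. Randomized Differences with a Matrix Width

Agent $i$ keeps an estimate $\xi^i_k\in\mathbb R^m$ and a width $A^i_k\in\mathbb R^{m\times m}$. It compares a point on the boundary of its ellipsoid with a point inside. If the boundary point is worse, the ellipsoid moves away from it and shrinks in that direction. A small uniform inflation prevents collapse. The constants and gains are specified in Section III-B.

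**Algorithm 1.** Set $\xi^i_1=0$ and $A^i_1=RI$. In round $k=1,2,\dots$, agent $i$ does the following.

1. *Observation.* Draw a fresh copy $(\Delta^i_k,U^i_k)$ of $(\Delta,U)$. Obtain noisy values $y^{i,+}_k$ and $y^{i,-}_k$ of
$$\tilde f^i=f^i+2L\rho\operatorname{dist}(\cdot,X_i)$$
at $\xi^i_k+A^i_k\Delta^i_k$ and $\xi^i_k+A^i_kU^i_k$, respectively.
2. *Randomized difference.* Let $d^i_k$ be the point of $[-b_k,b_k]$ nearest to $(y^{i,+}_k-y^{i,-}_k)/B$.
3. *Descent.*
$$\hat\xi^i_k=\xi^i_k-\iota_kd^i_k\,A^i_k\Delta^i_k,\qquad \hat A^i_k=(1+\alpha_k)A^i_k-\iota_kd^i_k\,A^i_k\Delta^i_k(\Delta^i_k)^\top.$$
4. *Averaging.* $\xi^i_{k+1}=\sum_jw^{ij}_k\hat\xi^j_k$ and $A^i_{k+1}=\sum_jw^{ij}_k\hat A^j_k$.

### B. Hypotheses and Technical Lemmas

**Hypothesis 1.** All $X_i$ lie in $R\mathbb B$, and there is $\rho\ge1$ such that $\operatorname{dist}(\xi,X)\le\frac\rho n\sum_i\operatorname{dist}(\xi,X_i)$ for all $\xi$.

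This regularity condition is not assumed in [1]. It holds with $\rho=1$ if the sets coincide, and with $\rho=2nR/r_0$ if $X$ contains a ball of radius $r_0$ (cf. [23]).

**Hypothesis 2.** Each $W_k$ is doubly stochastic. Put $\Psi_{k,s}=W_{k-1}\cdots W_s$ for $k>s$. There is $\nu\ge1$ such that every row sum and every column sum of the matrix with entries $|[\Psi_{k,s}]_{ij}-1/n|$ is at most $4e^{-(k-s)/\nu}$.

Under the joint connectivity assumed in [1], these entries decay geometrically [2]. The sums never exceed $2$, so Hypothesis 2 then holds for some $\nu$.

Let $\mathcal F_k$ be generated by everything that happens before round $k$.

**Hypothesis 3.** Given $\mathcal F_k$, the dithers and observation errors of round $k$ are independent across agents. Given $\mathcal F_k$ and $(\Delta^i_k,U^i_k)$, both errors of agent $i$ have mean zero and variance at most $\sigma^2$.

Set $B=3L\rho R$. By enlarging $R$ if necessary, we assume $\sigma\le B$.

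Call $\ell:[1,\infty)\to[4,\infty)$ *admissible* if $|\ell(t)-\ell(s)|\le2|\log(t/s)|$ for all $s,t$. Define
$$\mathcal I(\ell)=\int_1^\infty e^{-\ell(t)}\frac{dt}t,\qquad\Lambda(t)=\nu+\frac{\ell(t)}n.$$
Both $\log\ell$ and $\log\Lambda$ are $\frac12$-Lipschitz functions of $\log t$.

**Hypothesis 4.** Fix an admissible $\ell$. Let $t_1$ be the unique solution of $t=K^3m^6\Lambda(t)$, and let $t_k=t_1+k-1$. The gains are
$$\varepsilon_k=\sqrt{\frac{K^3m^6\Lambda(t_k)}{t_k}},\qquad\alpha_k=\frac{Km}{t_k},\qquad\iota_k=\frac{m^2\alpha_k}{\varepsilon_k},\qquad b_k=\frac{Km^2}{\varepsilon_k}.$$

Then $\varepsilon_1=1$, both $\varepsilon_k$ and $\iota_k$ decrease, and $\varepsilon_k/\varepsilon_{k+1}\le1+1/t_k$. With $\eta_k=1/(K^2m\Lambda(t_k))$,
$$\iota_k^2=\alpha_k\eta_k,\qquad m^2\iota_k=\varepsilon_k\eta_k,\qquad\iota_kb_k=K\eta_k,\qquad\frac{\iota_k}{b_k}=\frac{\alpha_k}K,\qquad m^2\alpha_k\le\iota_k\le\eta_k.\tag{2}$$

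*Normalization.* Let $\tilde f=\frac1n\sum_i\tilde f^i$. Hypothesis 1 gives
$$\tilde f(\xi)-F^*\ge F(P_X\xi)-F^*+\frac{L\rho}n\sum_i\operatorname{dist}(\xi,X_i)\ge\max\{\operatorname{err}(\xi),\,L\rho(|\xi|-R)\}.$$
Put $g^i(x)=\tilde f^i(Rx)/B$ and $g=\frac1n\sum_ig^i$. Each $g^i$ is convex and $1$-Lipschitz. The function $g$ attains its minimum $g^*=F^*/B$ at some $x^*\in\mathbb B$, and
$$g(x)-g^*\ge\max\{\operatorname{err}(Rx)/B,\;(|x|-1)/3\}.\tag{3}$$
Let $\theta^i_k=(\xi^i_k,A^i_k)/R$, with center $x^i_k=\xi^i_k/R$. Algorithm 1 becomes
$$\theta^i_{k+1}=\sum_jw^{ij}_k(\theta^j_k\oplus e^j_k),\qquad e^i_k=\alpha_k\mathbf I-\iota_kd^i_k\big(\Delta^i_k,\Delta^i_k(\Delta^i_k)^\top\big),\qquad\theta^i_1=\mathbf I.\tag{4}$$
By (2), on every sample path,
$$|e^i_k|\le2K\eta_k=\frac{2}{Km\Lambda(t_k)}.\tag{5}$$

*The potential.* For $\theta=(x,A)$ put $\Phi(\theta)=\mathbb Eg(x+AU)-g^*$. For $\theta\in\Theta$ define
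$$J_k(\theta)=\frac m{\varepsilon_k}\Phi(\theta)-\log\det A,\qquad J^*_k=\inf_\Theta J_k,\qquad\mathcal S_k=\{\theta\in\Theta:J_k(\theta)\le J^*_k+4m\}.$$
Define also
$$G^i(\theta)=m\,\mathbb E\big[(g^i(x+A\Delta)-g^i(x+AU))(\Delta,\Delta\Delta^\top)\big],\qquad G=\frac1n\sum_iG^i,\qquad D_k=\frac m{\varepsilon_k}G-\mathbf I.$$
Let $H(\theta)$ be the right $m\times m$ block of $G(\theta)$. The next lemma shows that $D_k$ acts as the gradient of $J_k$.

**Lemma 3.** For $\theta\in\Theta$, the matrix $H(\theta)$ is symmetric positive semidefinite, and $\Phi(\theta\oplus h)\ge\Phi(\theta)+\langle G(\theta),h\rangle$ for all $h$. Consequently, for $|h|\le\frac12$,
$$\langle D_k(\theta),h\rangle\le J_k(\theta\oplus h)-J_k(\theta)+|h|^2.$$

**Lemma 4.**

(a) Every $J^*_k$ is finite, and $\mathbf I\in\mathcal S_1$.

(b) If $\theta=(x,A)\in\mathcal S_k$, then $\Phi(\theta)\le10\varepsilon_k$ and $|A|\le93\sqrt m$.

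(c) If $\theta\in\Theta\setminus\mathcal S_k$ and $0<s\le\frac1{12}$, there is $h$ with $|h|\le s$ and $J_k(\theta\oplus h)\le J_k(\theta)-s/4$.

(d) We have $0\le J^*_{k+1}-J^*_k\le10m/t_k$. For every $\theta\in\mathcal S_k$ there is $h$ with $|h|\le40m/t_k$ and $\theta\oplus h\in\mathcal S_{k+1}$.

*Proof.* See the Appendix for both lemmas. ∎

## IV. Main Results

We first prove consensus, then the rate of the iterates, then the regret bound, and finally the lower bound. Hypotheses 1–4 are in force until the lower bound. Throughout, $r=1/(200m)$.

The ellipsoids may become very thin, so agreement has to hold in their own coordinates. Let $\bar\theta_k=(\bar x_k,\bar A_k)=\frac1n\sum_i\theta^i_k$, and define $p^i_k$ by $\theta^i_k=\bar\theta_k\oplus p^i_k$. Put
$$\tilde e^i_k=(I+S_{p^i_k})e^i_k,\qquad e_k=\frac1n\sum_i\tilde e^i_k,\qquad a_k=\frac1n\sum_i|e^i_k|,\qquad P_k=\frac1n\sum_i|p^i_k|,$$
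and let $\lambda=\exp(-1/(2\nu))$.

**Theorem 1.** On every sample path and for all $i,k$, we have $\bar\theta_k\in\Theta$, $\bar\theta_{k+1}=\bar\theta_k\oplus e_k$, and
$$|p^i_k|\le r,\qquad|\tilde e^i_k|\le2|e^i_k|\le r,\qquad P_k\le8\sum_{s<k}\lambda^{k-s}a_s.$$

*Proof.* Suppose that $\bar\theta_s\in\Theta$ and $|p^j_s|\le r$ for all $j$ and all $s<k$. By (5), $|\tilde e^j_s|\le2|e^j_s|\le4/(Km\nu)$.

We have $\theta^j_s\oplus e^j_s=\theta^j_s+\bar A_s\tilde e^j_s$. Since $W_s$ is doubly stochastic, $\bar\theta_{s+1}=\bar\theta_s\oplus e_s$. Hence $\bar\theta_k\in\Theta$ and
$$\|\bar A_k^{-1}\bar A_s\|\le\prod_{l=s}^{k-1}(1-|e_l|)^{-1}\le\lambda^{-(k-s)}.$$
Unrolling (4) from the common initial state gives
$$p^i_k=\sum_{s<k}\sum_j\Big([\Psi_{k,s}]_{ij}-\frac1n\Big)\bar A_k^{-1}\bar A_s\,\tilde e^j_s.$$
The row sums in Hypothesis 2, with $\sum_{l\ge1}\lambda^l\le2\nu$, give $|p^i_k|\le32/(Km)\le r$. This closes the induction. The column sums give the bound on $P_k$. ∎

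The main result is the following.

**Theorem 2.** There is an event $\mathcal E$ with $\mathbb P(\mathcal E)\ge1-K^2m^2\,\mathcal I(\ell)$ on which, for all agents $i$ and all $k\ge1$,
$$\operatorname{err}(\xi^i_k)\le20B\varepsilon_k\le20K^{3/2}m^3B\sqrt{\frac\nu k+\frac{\ell(k)}{nk}}.$$

The curvature of $J_k$ is large when an ellipsoid touches a steep part of $g$, so we do not use $J_k$ as a Lyapunov function. We use a weighted squared distance to $\mathcal S_k$:
$$\psi(h)=|h|^2(1-3\operatorname{tr}S_h),\qquad V_k(\theta)=\min\{\psi(h):|h|\le4r,\ \theta\oplus h\in\mathcal S_k\},$$
with $\min\emptyset=\infty$. For $|h|\le4r$ we have $3|\operatorname{tr}S_h|\le3\sqrt m|h|\le0.06$, so
$$0.94|h|^2\le\psi(h)\le1.06|h|^2.\tag{6}$$
Two more lemmas are needed. Their proofs are in the Appendix.

**Lemma 5.** Let $V_k(\theta)<r^2$. There is $q$, a measurable function of $(k,\theta)$, with $|q|\le3r$ and
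$$\langle q,D_k(\theta)\rangle\le-\tfrac14\sqrt{V_k(\theta)},$$
such that for every $e$ with $|e|\le r$,
$$V_{k+1}(\theta\oplus e)\le V_k(\theta)-\langle q,e\rangle+2|e|^2+400\,r\alpha_k/K.$$

**Lemma 6.** On the event $\{V_k(\bar\theta_k)<r^2\}$:

(a) $g(x^i_k)-g^*\le20\varepsilon_k$, and the widths of $\bar\theta_k$ and $\theta^i_k$ have norm at most $100\sqrt m$;

(b) $\mathbb E[|e^i_k|^2\,|\,\mathcal F_k]\le C\iota_k^2$;

(c) $\big|\mathbb E[e_k|\mathcal F_k]+\alpha_kD_k(\bar\theta_k)\big|\le C_0(\alpha_k/K+\sqrt m\,\iota_kP_k)$.

*Proof of Theorem 2.* Write $V_k=V_k(\bar\theta_k)$ and $\ell_k=\ell(t_k)$.

*Step 1: accounting for disagreement.* Let $Q_k=\sum_{s<k}\lambda^{k-s}\iota_sa_s$. Theorem 1 and the monotonicity of $\iota_k$ give $\iota_kP_k\le8Q_k$. Moreover,
$$Q_{k+1}\le Q_k-\frac{Q_k}{3\nu}+\iota_ka_k.$$
Put $\gamma=72C_0r\sqrt m\,\nu$ and $Y_k=V_k+\gamma Q_k$. By (2) and (5), $Q_k\le4/(K^3m^2\nu)$. Hence, for large $K$,
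$$\gamma Q_k\le r^2/4,\qquad\gamma\iota_k\le\gamma\eta_k\le Cr/K^2.\tag{7}$$
Lemma 4(a) gives $Y_1=0$. Let $\kappa$ be the first $k$ with $Y_k\ge r^2$, and set $\mathcal E=\{\kappa=\infty\}$.

On $\mathcal E$, Lemma 6(a) and (3) give $\operatorname{err}(\xi^i_k)\le20B\varepsilon_k$. The second inequality of the theorem holds because $\Lambda(t)/t$ decreases and $t_k\ge k$. It remains to bound $\mathbb P(\kappa<\infty)$.

*Step 2: drift.* Work on $\{k<\kappa\}$, with $q$ from Lemma 5 at $\bar\theta_k$. Since $|e_k|^2\le\frac1n\sum_i|\tilde e^i_k|^2$,
$$Y_{k+1}\le Y_k-\frac{\gamma Q_k}{3\nu}+\frac{400r\alpha_k}K+\frac1n\sum_i\zeta^i,\qquad\zeta^i=-\langle q,\tilde e^i_k\rangle+2|\tilde e^i_k|^2+\gamma\iota_k|e^i_k|.$$
By Lemmas 5 and 6(c) and the choice of $\gamma$,
$$-\langle q,\mathbb E[e_k|\mathcal F_k]\rangle\le-\frac{\alpha_k}4\sqrt{V_k}+\frac{3C_0r\alpha_k}K+\frac{\gamma Q_k}{3\nu}.$$
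By Lemma 6(b), (2) and (7), the other two terms of $\zeta^i$ have conditional mean at most $C(1+\gamma)\alpha_k\eta_k\le Cr\alpha_k/K^2$. Thus the upper bound for $Y_{k+1}-Y_k$ has conditional mean at most
$$\alpha_k\big(Cr/K-\tfrac14\sqrt{V_k}\big).\tag{8}$$

*Step 3: exponential moments.* Let $\beta_k=4\ell_k/r^2$ and $Z_k=\exp(\beta_k(Y_k-r^2))$. Given $\mathcal F_k$, the $\zeta^i$ are independent, and $|\zeta^i|\le Cr|e^i_k|$. Using $\ell_k/n\le\Lambda(t_k)$, (5) and Lemma 6(b), we get
$$\frac{\beta_k}n|\zeta^i|\le\frac CK\le1,\qquad\frac{\beta_k}n\mathbb E[(\zeta^i)^2|\mathcal F_k]\le C\frac{\ell_k}n\alpha_k\eta_k\le\frac{Cr\alpha_k}{K^2}.$$
By (6) and (7), $|Y_{k+1}-r^2|\le18r^2$. Replacing $\beta_k$ by $\beta_{k+1}$ therefore changes the exponent by at most $144/t_k\le\beta_kr\alpha_k/K$.

Now apply $\exp(y)\le1+y+y^2$, valid for $|y|\le1$, to each $\beta_k\zeta^i/n$. Together with (8), this gives for large $K$
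$$\mathbb E[Z_{k+1}|\mathcal F_k]\le Z_k\exp\Big(\beta_k\alpha_k\Big(\frac r8-\frac{\sqrt{V_k}}4\Big)\Big).$$

If $V_k\ge r^2/4$, the right side is at most $Z_k$. Otherwise $Y_k\le r^2/2$, so $Z_k\le e^{-2\ell_k}$. In that case let $y=\beta_k\alpha_kr/8=100m\alpha_k\ell_k$, which is at most $\ell_k/2$. Then
$$\mathbb E[Z_{k+1}|\mathcal F_k]-Z_k\le e^{-2\ell_k}\,y\,e^{y}\le100Km^2\,\frac{e^{-\ell_k}}{t_k}.$$
Lemma 2(a) yields
$$\mathbb P(\kappa<\infty)\le e^{-4\ell_1}+100Km^2\sum_k\frac{e^{-\ell_k}}{t_k}\le(6+800Km^2)\,\mathcal I(\ell)\le K^2m^2\,\mathcal I(\ell).$$
Here admissibility was used to compare the terms with the integrals over $[t_1,2t_1]$ and $[t_k,t_k+1]$. ∎

**Corollary 1.** Let $0<\delta<1$ and $\ell_0=\log(2K^2m^2/\delta)$.

(a) *Unknown horizon.* Take $\ell(t)=\ell_0+2\log\log(et)$. With probability at least $1-\delta$, for all $i$ and $k$,
$$\operatorname{err}(\xi^i_k)=O\Bigg(m^3B\sqrt{\frac\nu k+\frac{\log(2m/\delta)+\log\log(ek)}{nk}}\Bigg).$$

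(b) *Known horizon $T$.* Take $\ell(t)=\ell_0+|\log(t/T)|$. With probability at least $1-\delta$, for all $i$,
$$\operatorname{err}(\xi^i_T)=O\Bigg(m^3B\sqrt{\frac\nu T+\frac{\log(2m/\delta)}{nT}}\Bigg).$$

(c) *Probability one.* Let $\ell$ be admissible with $\mathcal I(\ell)<\infty$. Restart the algorithm at each round $2^j$, using (b) with $T=2^j$ and $\delta=e^{-\ell(2^j)}$. Let $\check\xi^i_k$ be agent $i$'s $T$-th iterate in the last run completed before round $k$. Then, almost surely,
$$\limsup_{k\to\infty}\sqrt{\frac{nk}{\ell(k)}}\;\max_i\operatorname{err}(\check\xi^i_k)=O(m^3B).$$

*Proof.* In (a) and (b) we have $\mathcal I(\ell)\le2e^{-\ell_0}$, so Theorem 2 applies. In (c), admissibility gives $\sum_je^{-\ell(2^j)}<\infty$, so almost surely only finitely many runs fail. It also gives $\ell(t)\to\infty$, so the terms $\nu$ and $\log(2m)$ are eventually negligible. The last completed run has length at least $k/4$. ∎

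**Remark 2.** For a bound in mean, use (b) with $\delta=1/T$ and project the result onto $R\mathbb B$. The projection at most doubles the error and keeps it below $4LR$. The mean error is therefore $O\big(m^3B\sqrt{(\nu+\log(2mT)/n)/T}\big)$. If $F$ grows quadratically on $X$ around its minimizer, the mean-square distance has the same order in $T$. This is the rate asserted in [1], up to a logarithm.

The observation points are also good on average. Define the regret
$$\mathrm{Reg}_T=\frac1n\sum_{k\le T}\sum_i\big[\operatorname{err}(\xi^i_k+A^i_k\Delta^i_k)+\operatorname{err}(\xi^i_k+A^i_kU^i_k)\big].$$

**Theorem 3.** With $\mathcal E$ as in Theorem 2, for every $T$,
$$\mathbb E[\mathrm{Reg}_T\mathbf 1_{\mathcal E}]=O\Big(m^3B\sqrt{T(\nu+\ell(T)/n)}\Big).$$
In particular, with the gains of Corollary 1(b), the regret is of order $\sqrt T$ at every fixed confidence level.

*Proof.* Work on $\{k<\kappa\}$. Let $H_k=H(\bar\theta_k)$, and let $R_k$ be the contribution of round $k$ to $\mathrm{Reg}_T/B$.

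The definition of $G$ gives $\mathbb E[g(\bar x_k+\bar A_k\Delta)|\mathcal F_k]-g^*=\Phi(\bar\theta_k)+\operatorname{tr}H_k/m$. Lemma 3 with $h=-\mathbf I$, Lemma 6(a) and convexity give $\Phi(\bar\theta_k)\le20\varepsilon_k+\operatorname{tr}H_k$. Since $g$ is $1$-Lipschitz, (3) implies
$$\mathbb E[R_k|\mathcal F_k]\le40\varepsilon_k+3\operatorname{tr}H_k+C\sqrt m\,P_k.\tag{9}$$

Let $\Gamma_k=\log\det\bar A_k+J^*_k$. For $k\le\kappa$ the value $V_k$ is finite, so Lemma 4(b) and (1) give $|\Gamma_k|\le11m$. By (1), Lemma 4(d) and Lemma 6,
$$\mathbb E[\Gamma_{k+1}-\Gamma_k|\mathcal F_k]\le Cm\alpha_k+Cm\,\iota_kP_k-\frac{\iota_k}m\operatorname{tr}H_k.$$
Equivalently,
$$\operatorname{tr}H_k\le C\varepsilon_k+Cm^2P_k+\frac m{\iota_k}\mathbb E[\Gamma_k-\Gamma_{k+1}|\mathcal F_k].$$

Insert this in (9), sum over $k\le T$ with $k<\kappa$, and take expectations. Since $1/\iota_k$ increases, summation by parts bounds the $\Gamma$-terms by $Cm^2/\iota_T\le C\varepsilon_Tt_T$. By Theorem 1, Lemma 6(b) and (2), the $P$-terms contribute at most $Cm^2\nu\sum_{k\le T}\iota_k\le C\sum_{k\le T}\varepsilon_k$.

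If $T\ge t_1$, then $t_T\le2T$, and the total is at most $C\sum_{k\le T}\varepsilon_k$. If $T<t_1$, the same bound holds directly, because then $\varepsilon_k\ge\frac12$, while $\mathbb E[R_k|\mathcal F_k]\le C$ by Lemma 6(a).

Finally, $\Lambda(k)\le\Lambda(T)\sqrt{T/k}$ for $k\le T$, so $\sum_{k\le T}\varepsilon_k\le4K^{3/2}m^3\sqrt{T\Lambda(T)}$. The last assertion follows from Markov's inequality. ∎

We now show that the condition $\mathcal I(\ell)<\infty$ is sharp. Lower bounds of iterated logarithm type for sequential estimation are due to Farrell [24] and to Duchi and Haque [25]. We give a direct proof for adaptively chosen observation points.

**Theorem 4.** Let $\ell$ be admissible with $\mathcal I(\ell)=\infty$. Consider any algorithm, possibly centralized, that makes at most $2n$ observations per round with independent $N(0,\sigma^2)$ errors, $\sigma>0$, and reports $\check\xi_k$ after round $k$. Then there is $a\in[0,R]$ such that, for $X_i=R\mathbb B$ and $f^i(\xi)=L|[\xi]_1-a|$, where $[\xi]_1$ is the first coordinate,
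$$\mathbb P\Bigg(\operatorname{err}(\check\xi_k)\ge\frac\sigma{75}\sqrt{\frac{\ell(k)}{nk}}\ \text{ for infinitely many }k\Bigg)\ge\frac34.$$

*Proof.* Let $a=R\sum_{j\ge1}\omega_j4^{-j}$ with independent fair bits $\omega_j$, and put $s_j=LR\,4^{-j}$. For large $j$, let $k_j$ be the largest integer $k$ with $2nks_j^2/\sigma^2\le\ell(k)/100$, and write $l_j=\ell(k_j)$. Admissibility gives $k_j\le k_{j+1}\le512k_j$. Hence $\sum_je^{-l_j}=\infty$. By maximality, $s_j/3\ge\frac\sigma{75}\sqrt{l_j/(nk_j)}$.

Let $\hat\omega_j$ be the $j$-th digit of a possible value of $a$ nearest to $[\check\xi_{k_j}]_1$, and let $E_j=\{\hat\omega_j\ne\omega_j\}$. Two possible values with different $j$-th digits are at least $\frac23R4^{-j}$ apart. So $\operatorname{err}(\check\xi_{k_j})\ge s_j/3$ on $E_j$.

Flipping $\omega_j$ changes the mean of each observation by at most $s_j$. Let $\mathcal L_j$ be the log-likelihood ratio of the first $k_j$ rounds for this flip, with the other bits fixed. It is the sum of a martingale of variance at most $l_j/100$ and a term of modulus at most $l_j/200$. The event $N_j=\{|\mathcal L_j|>l_j\}$ therefore has probability at most $1/4$.

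Condition on the first $k_j$ rounds, on the algorithm's own randomness, and on all bits except $\omega_j$. This determines $N_j$ and $\hat\omega_j$. Outside $N_j$, both values of $\omega_j$ have conditional probability at least $\frac12e^{-l_j}$.

Let $\mathcal G_j$ be generated by the algorithm's randomness, the first $k_j$ rounds and $\omega_1,\dots,\omega_j$. Then $E_j\in\mathcal G_j$ and
$$\mathbb P(E_j|\mathcal G_{j-1})\ge\tfrac12e^{-l_j}(1-u_j),\qquad u_j=\mathbb P(N_j|\mathcal G_{j-1}),\qquad\mathbb Eu_j\le\tfrac14.$$
On the event $\{\sum_je^{-l_j}(1-u_j)<\infty\}$, the averages of the $u_j$ with weights $e^{-l_j}$ tend to $1$. By Fatou's lemma, this event has probability at most $1/4$. By Lemma 2(b), infinitely many $E_j$ occur with probability at least $3/4$. Fubini's theorem supplies a fixed $a$. ∎

The function $\ell(t)=4+c\log\log(et)$ has $\mathcal I(\ell)=\infty$ for $c=1$ and $\mathcal I(\ell)<\infty$ for $c=2$. So, for fixed $m$, $B$ and $\sigma$, Corollary 1(c) and Theorem 4 identify $\sqrt{\log\log k/(nk)}$ as the optimal almost sure rate.

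## V. An Example

The following calculation shows what the matrix width does. It is an illustration and is not used in the proofs.

Take $m=2$ and the narrow valley $g(x)=s_1|x_1|+s_2|x_2|$ with $0<s_1\ll s_2$, and ignore the penalty. If $A_1,A_2$ are the rows of $A$, then
$$\Phi(x,A)\ge\Phi(0,A)=\frac4{3\pi}\big(s_1|A_1|+s_2|A_2|\big),\qquad\det A\le|A_1||A_2|.$$
Hence $J_k$ is minimized at
$$x=0,\qquad A=\frac{3\pi\varepsilon_k}8\operatorname{diag}(1/s_1,\,1/s_2).$$
Along each axis of this ellipse the cost varies by an amount of order $\varepsilon_k$, which about $\varepsilon_k^{-2}$ observations can detect.

A round dither narrow enough to fit in the valley sees a variation of only about $\varepsilon_ks_1/s_2$ along it. When $s_1/s_2$ is of order $\varepsilon_k$, detecting this takes about $\varepsilon_k^{-4}$ observations. This accounts for the difference between the rates $k^{-1/2}$ and $k^{-1/4}$.

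## VI. Conclusions

One randomized difference and one averaging step per round suffice for the optimal rate in noisy non-smooth convex optimization over time-varying networks, once the dither width is a matrix learned by the same recursion. The guarantee holds for the current iterates, uniformly in time, and needs only finite variance.

Some limitations remain. The factor $m^3$ and the constant $K$ have not been optimized. The statement with probability one uses restarts, and the bound in mean loses a logarithm. Observations may be made at infeasible points, and the gains require known values of $L$, $\rho$, $R$, $\nu$ and $n$.

## Appendix

### A. Proof of Lemma 1

(a) The divergence theorem, applied to $\phi(u)$ and to $\phi(u)u$, gives
$$\mathbb E\nabla\phi(U)=m\,\mathbb E[\phi(\Delta)\Delta],\qquad\mathbb E[\nabla\phi(U)U^\top]+\mathbb E\phi(U)\,I=m\,\mathbb E[\phi(\Delta)\Delta\Delta^\top].$$
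Now use independence, $\mathbb E\Delta=0$ and $m\,\mathbb E\Delta\Delta^\top=I$.

(b) Since $\mathbb EUU^\top=I/(m+2)$, the weight $w=1+(m+2)\langle v,U\rangle\in[0,2]$ satisfies $\mathbb Ew=1$ and $\mathbb E[wU]=v$. Jensen's inequality gives $\phi(v)\le\mathbb E[w\phi(U)]\le2\,\mathbb E\phi(U)$.

(c) By symmetry, $\mathbb E|x+AU|\ge\mathbb E|AU|$. We have $\mathbb E|AU|^2=|A|^2/(m+2)$ and $\mathbb E|AU|^4\le3|A|^4/((m+2)(m+4))$. Hölder's inequality gives
$$\mathbb E|AU|\ge\frac{(\mathbb E|AU|^2)^{3/2}}{(\mathbb E|AU|^4)^{1/2}}\ge\frac{|A|}{\sqrt{3(m+2)}}\ge\frac{|A|}{3\sqrt m}.\qquad∎$$

### B. Proof of Lemma 3

Let $\phi(u)=g(x+Au)-g^*$. Then $\Phi(\theta\oplus h)=\mathbb E\phi(U+v_h+S_hU)$, and Lemma 1(a) gives $G(\theta)=\mathbb E[\nabla\phi(U)(1,U^\top)]$. The first inequality now follows from the convexity of $\phi$, and the second from (1).

The matrix $H$ is symmetric by definition. For a unit vector $w$,
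$$w^\top Hw=\mathbb E[\partial_w\phi(U)\langle w,U\rangle].$$
On each chord of $\mathbb B$ parallel to $w$, the first factor is nondecreasing and the second is symmetrically distributed. So the expectation is nonnegative. ∎

### C. Proof of Lemma 4

(a) Put $a=|A|/\sqrt m$. Then $\det A\le a^m$. By (3) and Lemma 1(c),
$$\Phi(\theta)\ge a/9-1/3.\tag{10}$$
Therefore $J_k\ge J_1\ge m(a/9-1/3-\log a)\ge m(2/3-\log9)>-2m$. On the other hand, $J_1(\mathbf I)\le m\,\mathbb E|U-x^*|\le2m$.

(b) Let $\theta'=((x+x^*)/2,\,A/2)$. By convexity, $\Phi(\theta')\le\Phi(\theta)/2$. Hence
$$J^*_k\le J_k(\theta')\le J_k(\theta)-\frac{m\Phi(\theta)}{2\varepsilon_k}+m\log2.$$
This gives $\Phi(\theta)\le10\varepsilon_k\le10$. Then (10) gives $a\le93$.

(c) Choose $\theta'\in\Theta$ with $J_k(\theta')\le J_k(\theta)-3m$. Multiplying its width on the right by a rotation does not change $J_k$. By the polar decomposition we may therefore assume $\theta'=(x+Az,\,AM)$, with $M$ symmetric positive definite. Write $z=|z|\hat z$ with $|\hat z|=1$, and set
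$$h_0=\big(2z,\;M+z\hat z^\top-3I\big).$$
The term $z\hat z^\top$ stretches the ellipsoid toward the center of $\theta'$. For $0\le t\le\frac13$ and $u\in\mathbb B$,
$$u+t(v_{h_0}+S_{h_0}u)=(1-3t)\,u+t\,(z+Mu)+t(1+\langle\hat z,u\rangle)\,z+t(1-\langle\hat z,u\rangle)\cdot0.$$
The right side is a convex combination of $u$, $z+Mu$, $z$ and $0$.

Apply $\phi(u)=g(x+Au)-g^*$ and average over $u$. Jensen's inequality gives $\phi(0)\le\Phi(\theta)$ and $\phi(z)\le\Phi(\theta')$, so
$$\Phi(\theta\oplus th_0)\le\Phi(\theta)+2t\big(\Phi(\theta')-\Phi(\theta)\big).$$
By the choice of $\theta'$,
$$\frac m{\varepsilon_k}\big(\Phi(\theta')-\Phi(\theta)\big)\le-3m+\log\det M.$$
Since $2\log y\le y/2+1$ for $y>0$, we also have $2\log\det M\le\frac12\operatorname{tr}M+m$.

Let $N=2m+\frac12\operatorname{tr}M+|z|$. Then $|h_0|\le3N$. Take $t=s/(3N)$, so that $|th_0|\le s$. By (1),
$$\begin{aligned}J_k(\theta\oplus th_0)-J_k(\theta)&\le t\big(-6m+\tfrac12\operatorname{tr}M+m\big)-t\big(\operatorname{tr}M+|z|-3m\big)+s^2\\&=-tN+s^2=-s/3+s^2\le-s/4.\end{aligned}$$

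(d) We have $J_{k+1}\ge J_k$ everywhere. On $\mathcal S_k$, part (b) gives
$$J_{k+1}-J_k\le10m(\varepsilon_k/\varepsilon_{k+1}-1)\le10m/t_k.$$
This proves the first claim. It also shows that $J_{k+1}(\theta)\le J^*_{k+1}+4m+10m/t_k$ for $\theta\in\mathcal S_k$. If $\theta\notin\mathcal S_{k+1}$, apply (c) at time $k+1$ with $s=40m/t_k$. ∎

### D. Proof of Lemma 5

Let $h$ be the lexicographically smallest minimizer in the definition of $V_k(\theta)$, and let $\theta'=\theta\oplus h\in\mathcal S_k$. By (6), $|h|\le1.04r$. Put
$$c=1-3\operatorname{tr}S_h\in[0.94,1.06],\qquad w=\nabla\psi(h)=2ch-3|h|^2\mathbf I,\qquad q=w+(0,\,wh^\top).$$
On the ball of radius $4r$, we have $|\nabla\psi(h')|\le2.2|h'|$, and the Hessian of $\psi$ has norm at most $2.4$. In particular $|q|\le3r$.

*The direction of $q$.* We first claim that
$$J_k(\theta')-J_k(\theta)\le-|h|/5.\tag{11}$$
This is clear if $h=0$. Otherwise $\theta\notin\mathcal S_k$, so $s=4(J_k(\theta)-J^*_k-4m)$ is positive. If $s<0.8|h|$, Lemma 4(c) gives $h'$ with $|h'|\le s$ and $\theta\oplus h'\in\mathcal S_k$. By (6), $\psi(h')<\psi(h)$, which contradicts minimality. So $s\ge0.8|h|$, and (11) follows.

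With $H=H(\theta)$,
$$\langle q,D_k(\theta)\rangle=2c\,\langle h,D_k(\theta)\rangle+\Big\langle wh^\top-3|h|^2I,\;\frac m{\varepsilon_k}H-I\Big\rangle.$$
Since $H$ is positive semidefinite, $|H|\le\operatorname{tr}H$. Hence
$$\langle wh^\top-3|h|^2I,\,H\rangle\le(2.2-3)|h|^2\operatorname{tr}H\le0.$$
The weight in $\psi$ was chosen to give this sign, since $H/\varepsilon_k$ may be very large. Lemma 3, (11) and (6) now give
$$\langle q,D_k(\theta)\rangle\le2c\big(-|h|/5+|h|^2\big)+(3m+2.2)|h|^2\le-|h|/3\le-\tfrac14\sqrt{V_k(\theta)}.$$

*One step.* We have $\theta'=(\theta\oplus e)\oplus h_+$, where $h_+=(I+S_e)^{-1}(h-e)$. The difference $u=h_+-h$ satisfies
$$u=-(e+S_eh)-S_eu.$$
Thus $|u|\le1.02|e|$ and $|h_+|\le2.1r$. Since $\langle w,e+S_eh\rangle=\langle q,e\rangle$, Taylor's formula gives
$$\psi(h_+)\le\psi(h)-\langle q,e\rangle+|w||e||u|+1.2|u|^2\le V_k(\theta)-\langle q,e\rangle+2|e|^2.$$

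By Lemma 4(d), $\theta'\oplus h'\in\mathcal S_{k+1}$ for some $h'$ with $|h'|\le40m/t_k$. This point equals
$$(\theta\oplus e)\oplus\big(h_++(I+S_{h_+})h'\big).$$
The added term has norm at most $41m/t_k\le r$, and $\psi$ is $9r$-Lipschitz on the ball of radius $4r$. Since $m/t_k=\alpha_k/K$, we obtain $V_{k+1}(\theta\oplus e)\le\psi(h_+)+400r\alpha_k/K$. ∎

### E. Proof of Lemma 6

(a) There is $\theta'=(x',A')=\bar\theta_k\oplus h\in\mathcal S_k$ with $|h|\le1.04r$. By Theorem 1,
$$x^i_k=x'+A'v,\qquad v=(I+S_h)^{-1}(v_{p^i_k}-v_h),\qquad|v|\le2.1r\le\frac1{m+2}.$$
Lemmas 1(b) and 4(b) give $g(x^i_k)-g^*\le2\Phi(\theta')\le20\varepsilon_k$. The widths of $\bar\theta_k$ and $\theta^i_k$ are $\bar A_k=A'(I+S_h)^{-1}$ and $\bar A_k(I+S_{p^i_k})$. Their bounds follow from $|A'|\le93\sqrt m$.

(b) Let $y=(y^{i,+}_k-y^{i,-}_k)/B$, and let $A$ be the width of $\theta^i_k$. Since $g^i$ is $1$-Lipschitz and $\sigma\le B$,
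$$\mathbb E[y^2|\mathcal F_k]\le\mathbb E[|A(\Delta-U)|^2\,|\,\mathcal F_k]+4\le2|A|^2/m+4\le C.$$
The claim follows from (4), $|d^i_k|\le|y|$ and $\sqrt m\,\alpha_k\le\iota_k$.

(c) By Hypothesis 3, the untruncated product $y\,(\Delta^i_k,\Delta^i_k(\Delta^i_k)^\top)$ has conditional mean $G^i(\theta^i_k)/m$. Also $\alpha_kD_k=(\iota_k/m)G-\alpha_k\mathbf I$. So $\mathbb E[e_k|\mathcal F_k]+\alpha_kD_k(\bar\theta_k)$ is the average over $i$ of the following three errors.

- *Truncation.* Since $|y-d^i_k|\le y^2/b_k$, this error is at most $C\iota_k/b_k=C\alpha_k/K$.
- *Evaluation at $\theta^i_k$ instead of $\bar\theta_k$.* Corresponding observation points differ by at most $\sqrt2\,|\bar A_k||p^i_k|$. Hence $\frac{\iota_k}m|G^i(\theta^i_k)-G^i(\bar\theta_k)|\le C\sqrt m\,\iota_k|p^i_k|$.
- *Change of coordinates.* By (b), $\mathbb E[|\tilde e^i_k-e^i_k|\,|\,\mathcal F_k]\le C\iota_k|p^i_k|$.

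Averaging these bounds over $i$ proves (c). ∎
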